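# Sharp Optimality Guarantees for Nonsmooth $H_\infty$ Output-Feedback Policy Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the optimality gap vanishes with the stationarity residual in continuous-time, full-order, dynamic output-feedback $H_\infty$ policy search. Soleymani and Jaillet proved that an $\varepsilon$-stationary controller on a compact exact slice of the extended convex lift is $O(\varepsilon)$-suboptimal. We determine the best possible exponent. For every plant of order $n$, the gap to the global optimum is $O(\varepsilon^{2n/(2n-1)})$, and for every $n$ some plant attains this rate. For almost every plant the gap is $O(\varepsilon^2)$. These bounds extend to Goldstein stationarity with no continuity assumption on the subdifferential. Under standard regularity conditions on the synthesis semidefinite program, the quadratic bound also holds near degenerate optimal certificates, which no compact exact slice reaches. We deduce faster convergence rates for proximal policy search.

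## I. Introduction

Direct policy search tunes a controller by local steps on the closed-loop cost. Its guarantees usually rest on an inequality that bounds the optimality gap by a power of the gradient norm, and this power governs the convergence rate. For the linear-quadratic regulator the power is two, which gives linear convergence [2]. Partial observation makes the landscape harder to analyze. Spurious local minima of the full-order linear-quadratic-Gaussian cost were ruled out only recently [3].

The $H_\infty$ cost is nonsmooth as well. For state feedback, Guo and Hu [4] showed that Clarke-stationary gains are optimal, and Watanabe, Liao and Zheng [5] proved weak convexity and a weak Polyak–Łojasiewicz inequality. Wang and Tang [6] reach a gap $\eta$ with $\tilde O(\eta^{-3})$ cost evaluations. For output feedback, Tang and Zheng [7] proved that nondegenerate stationary controllers are optimal, by an argument that developed into extended convex lifting (ECL) [8]. The closest work is that of Soleymani and Jaillet [1]. On a compact exact slice of the lift, they bound the gap to the best value on the slice by $C\operatorname{dist}(0,\partial J(K))$.

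Their proof follows a segment in the lift and bounds its length by the diameter of the slice. We show that the segment can be chosen to shrink with the gap, at a rate set by an integer $\kappa\le n$ that we call the *contact order* of the plant. This leads to four results.

1. On compact exact slices, $J(K)-J^\star\le C\operatorname{dist}(0,\partial J(K))^{2\kappa/(2\kappa-1)}$, where $J^\star$ is the global infimum. A Goldstein version holds without the modulus of continuity used in [1] (Theorem 13).
2. Almost every plant has $\kappa=1$ (Proposition 14). The worst-case exponent $2n/(2n-1)$ cannot be increased for any $n$ (Theorem 16).
3. If the synthesis semidefinite program is regular, the exponent two persists near degenerate optimal certificates (Theorem 18).
4. While it remains in these sets, a proximal method reaches a gap $\eta$ with $\tilde O(\eta^{-3+2/\kappa})$ subgradients, hence generically $\tilde O(\eta^{-1})$. We also give conditions under which it remains there (Theorem 20). The rate in [1] amounts to $\tilde O(\eta^{-4})$ under a linear modulus.

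*Relation to general error bounds:* The nonsmooth Łojasiewicz inequality [9] gives some exponent above one but does not identify it. Sturm's error bound for linear matrix inequalities [10] has exponent $2^{-d}$, where $d$ is the singularity degree; see [11] for facial reduction in $H_\infty$ control. We use the structure of the lift to obtain $1/(2n)$. Passing from growth to a Łojasiewicz inequality is standard in convex optimization [12]. Lemma 7 is modeled on the role that half of each imaginary-axis Jordan chain plays in Riccati theory [13], [14].

## II. Problem Definition

### A. Dynamic output-feedback $H_\infty$ policy search

The plant and the controller are
$$
\begin{aligned}
\dot x&=Ax+B_1w+B_2u, & \dot\xi&=A_K\xi+B_Ky,\\
z_p&=C_1x+D_{11}w+D_{12}u,\qquad & u&=C_K\xi+D_Ky,\\
y&=C_2x+D_{21}w,
\end{aligned}
$$
with $x,\xi\in\mathbb R^n$. As in [1], [7], the pairs $(A,B_i)$ are controllable and the pairs $(C_i,A)$ are observable. Write $K=\begin{bmatrix}D_K&C_K\\B_K&A_K\end{bmatrix}$. Let $(A_{\rm cl},B_{\rm cl},C_{\rm cl},D_{\rm cl})$ be the closed loop from $w$ to $z_p$ with state $(x,\xi)$, and let $T(s;K)$ be its transfer matrix. Define
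$$
\mathcal C=\{K:A_{\rm cl}\text{ is Hurwitz}\},\qquad J(K)=\|T(\cdot;K)\|_\infty,\qquad J^\star=\inf_{\mathcal C}J .
$$
The Clarke subdifferential is $\partial J(K)$. The Goldstein subdifferential $\partial_\delta J(K)$ is the convex hull of the sets $\partial J(K')$ with $\|K'-K\|\le\delta$.

For a Hermitian form $S$ we write $S[e]=e^*Se$. Its restriction to a subspace $\mathcal N$ is $S|_{\mathcal N}$, while $S\mathcal N=0$ means $\mathcal N\subset\ker S$. Constants $C,c>0$ may change between lines. They depend only on the plant and the compact set at hand.

The following property is known in discrete time [5].

**Lemma 1 (Weak convexity).** *For compact $\mathcal K\subset\mathcal C$ there are $r_0\in(0,1]$ and $L_0,\rho>0$ such that every closed ball of radius $2r_0$ centered in $\mathcal K$ lies in $\mathcal C$, and on it $J$ is $L_0$-Lipschitz and $J+\frac\rho2\|\cdot\|^2$ is convex.*

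*Proof.* $J$ is the supremum of $\operatorname{Re}\zeta^*T(j\omega;K)w$ over real $\omega$ and unit vectors $\zeta,w$. On a compact neighborhood of $\mathcal K$ in $\mathcal C$, the resolvent $(j\omega I-A_{\rm cl})^{-1}$ is uniformly bounded. So are the first two $K$-derivatives of these functions. ∎

### B. Bounded-real certificates and the convex lift

A *certificate* is a triple $(K,P,\gamma)$ with $P\succ0$ and
$$
N(K,P,\gamma):=\begin{bmatrix}A_{\rm cl}^\top P+PA_{\rm cl}&PB_{\rm cl}&C_{\rm cl}^\top\\B_{\rm cl}^\top P&-\gamma I&D_{\rm cl}^\top\\C_{\rm cl}&D_{\rm cl}&-\gamma I\end{bmatrix}\preceq0 .
$$
If $K\in\mathcal C$, the bounded-real lemma then gives $J(K)\le\gamma$. The certificate is *exact* if $K\in\mathcal C$ and $\gamma=J(K)$. It is *nondegenerate* if the $n\times n$ block $P_{12}$ is invertible.

The lifted variable is $z=(X,Y,\Theta,\gamma)$. Here $X,Y$ are symmetric $n\times n$ matrices, and $\Theta=\begin{bmatrix}L&F\\H&M\end{bmatrix}$ has the size of $K$. For $e=(a,b,w,\zeta)$ with $a,b\in\mathbb R^n$, put
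$$
Ue=(B_2^\top a+D_{12}^\top\zeta,\ b),\qquad Ve=(C_2b+D_{21}w,\ a).
$$
The lifted matrix $\mathcal M(z)$ of [1], [7] is the matrix of the quadratic form
$$
\begin{aligned}
\mathcal M(z)[e]={}&2a^\top X(A^\top a+C_1^\top\zeta)+2b^\top Y(Ab+B_1w)+2(Ue)^\top\Theta\,Ve\\
&+2a^\top(Ab+B_1w)+2\zeta^\top(C_1b+D_{11}w)-\gamma(\|w\|^2+\|\zeta\|^2).
\end{aligned}\tag{1}
$$
Set $S_3=\begin{bmatrix}X&I\\I&Y\end{bmatrix}$ and
$$
\mathcal F=\{z:S_3\succ0,\ \mathcal M(z)\preceq0\},\qquad \mathcal F^\star=\{z\in\mathcal F:\gamma(z)=J^\star\}.
$$

**Proposition 2 (ECL; [7, Prop. 2], [8], [1]).** *There is a homeomorphism $\Psi(\Xi,z)=(K,P,\gamma)$ from $GL_n\times\mathcal F$ onto the nondegenerate certificates, with $P_{12}=\Xi$ and $\gamma=\gamma(z)$. It is given by a rational map that is smooth wherever $\Xi$ is invertible and $S_3\succ0$. Moreover, $\inf_{\mathcal F}\gamma=J^\star$.*

**Definition 3 (Certified set).** A *certified set* is the set of controllers occurring in some compact set of exact certificates. It is *nondegenerate* if all these certificates are nondegenerate.

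Every compact exact slice of [1] gives a nondegenerate certified set, with $\Xi=I$.

## III. Frequency chains and an error bound for pencil inequalities

We first isolate the type of inequality from which the lift is built. Let $\mathcal X$ be a Euclidean space, let $E,G:\mathcal X\to\mathbb R^n$ be linear, and let $Q$ be a symmetric form. Consider a feasible *pencil inequality* in the symmetric unknown $Y$:
$$
S(Y):=Q-G^\top YE-E^\top YG\succeq0. \tag{2}
$$
Choose a solution $Y^\circ$ for which $S^\circ=S(Y^\circ)$ has maximal rank, and set $\mathcal N=\ker S^\circ$. Averaging with $Y^\circ$ shows that $S(Y)\mathcal N=0$ for every solution $Y$, so we call $\mathcal N$ the *common kernel*.

In this section all spaces are complexified. For Hermitian $\Sigma$, let $h_\Sigma=G^*\Sigma E+E^*\Sigma G$. Note that a linear functional $\varrho$ vanishing on $\mathcal N$ satisfies $|\varrho|^2\preceq CS^\circ$.

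**Lemma 4.** *If a linear functional $\phi$ satisfies $h_\Sigma\succeq|\phi|^2-CS^\circ$ for some Hermitian $\Sigma$, then $\phi$ vanishes on $\mathcal N$.*

*Proof.* The form $S^\circ+h_\Sigma/C$ dominates $|\phi|^2/C$, so it and its complex conjugate are positive semidefinite. Their average is $S(Y^\circ-\operatorname{Re}\Sigma/C)$, which therefore vanishes on $\mathcal N$. Hence both forms vanish there. ∎

To treat finite and infinite frequencies together, put
$$
G_\theta=\cos\theta\,G-j\sin\theta\,E,\qquad E_\theta=\cos\theta\,E-j\sin\theta\,G .
$$
Expanding shows that $h_\Sigma=G_\theta^*\Sigma E_\theta+E_\theta^*\Sigma G_\theta$ for all real $\theta$.

**Definition 5 (Chains and order).** A *chain* of length $k$ at $\theta$ is a sequence $e_1,\dots,e_k$ with $G_\theta e_i=E_\theta e_{i-1}$, where $e_0=0$. The *order* of (2) is the least $k\ge1$ such that $\mathcal N$ is spanned by the members of chains in $\mathcal N$ of length at most $k$.

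**Lemma 6 (Spanning).** *The order is at most $n$.*

*Proof.* By the Kronecker canonical form [15, Ch. XII], the restriction of $(G,E)$ to $\mathcal N$ is a direct sum of blocks of three kinds:

1. $G=[0\ \ I_d]$ and $E=[I_d\ \ 0]$, with $d\ge0$;
2. square Jordan blocks of size $d\le n$ with eigenvalue $\lambda\in\mathbb C\cup\{\infty\}$;
3. transposes of blocks of the first kind.

In the first kind, $e=(1,s,\dots,s^d)$ satisfies $Ge=sEe$. Taking $d+1$ distinct imaginary values of $s$ spans the block by chains of length one.

In the second kind, suppose $\lambda=j\tan\theta$, with $\theta=\pi/2$ for $\lambda=\infty$. Then $E_\theta$ is invertible on the block and $E_\theta^{-1}G_\theta$ is nilpotent. So chains of length at most $d$ span it.

Any other block with nonzero domain gives a vector $\ell$ such that, on $\mathcal N$,
$$
\ell^*G=\lambda\ell^*E,\qquad \ell^*E\ne0,\qquad \operatorname{Re}\lambda\ne0 .
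$$
For the second kind take a left eigenvector. For the third take $(1,\dots,1)$ and $\lambda=1$. In both cases extend by zero to the other blocks.

Put $\phi=\ell^*E$ and $\varrho=\ell^*G-\lambda\phi$. For $\Sigma=\ell\ell^*/\operatorname{Re}\lambda$,
$$
h_\Sigma=2|\phi|^2+2\operatorname{Re}(\bar\varrho\phi)/\operatorname{Re}\lambda\succeq|\phi|^2-CS^\circ .
$$
This contradicts Lemma 4, so no such block occurs. ∎

The key step is that chains in $\mathcal N$ continue, possibly outside $\mathcal N$, to almost twice their length.

**Lemma 7 (Doubling).** *For every chain $e_1,\dots,e_k$ in $\mathcal N$, there is a chain $f_1,\dots,f_{2k-1}$ at the same $\theta$ with $f_1=e_1$ and $f_1,\dots,f_k\in\mathcal N$.*

*Proof.* Drop the subscript $\theta$, and assume $r=k-1\ge1$. It suffices to find $u_1,\dots,u_r\in\mathcal N$ and $u_{r+1},\dots,u_{2r}\in\mathcal X$ such that, with $u_0=0$,
$$
Gu_i-Eu_{i-1}=\begin{cases}Ee_k,&i=r+1,\\0,&\text{otherwise.}\end{cases}
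$$
The required chain is then $(e_1,e_2+u_1,\dots,e_k+u_r,u_{r+1},\dots,u_{2r})$.

Pair equation $i$ with a multiplier $\ell_{2r+1-i}$, set $\ell_0=0$, and write
$$
\phi_m=\ell_m^*E,\qquad \varrho_m=\ell_m^*G-\phi_{m-1}.
$$
The multipliers annihilate all left-hand sides exactly when $\varrho_m$ vanishes on $\mathcal X$ for $m\le r$ and on $\mathcal N$ for $r<m\le2r$. By linear duality, the system is solvable if these conditions imply $\phi_r(e_k)=0$.

We prove by induction that $\phi_i$ vanishes on $\mathcal N$ for $i\le r$. Take
$$
\Sigma=\sum_{m=1}^i(-1)^{i-m}\bigl(\ell_m\ell_{2i+1-m}^*+\ell_{2i+1-m}\ell_m^*\bigr).
$$
With $\tau_m=\operatorname{Re}(\bar\phi_m\phi_{2i-m})$, we get
$$
h_\Sigma=2\sum_{m=1}^i(-1)^{i-m}\bigl(\tau_{m-1}+\tau_m+\operatorname{Re}(\bar\varrho_{2i+1-m}\phi_m)\bigr).
$$
The $\tau$ terms telescope to $2|\phi_i|^2$. In the remaining terms, every factor other than $\phi_i$ vanishes on $\mathcal N$. Thus $h_\Sigma\succeq|\phi_i|^2-CS^\circ$, and Lemma 4 completes the induction. ∎

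**Proposition 8 (Pencil error bound).** *Let (2) have order $k_0$. If $Y$ lies in a fixed bounded set, $0<\Delta\le1$, and $S(Y)+\Delta I\succeq0$, then*
$$
(S(Y)+\Delta I)[e]\le C\Delta^{1/k_0}\|e\|^2\qquad(e\in\mathcal N).
$$

*Proof.* In Lemma 7, the differences $e_i-f_i$, $2\le i\le k$, form a shorter chain in $\mathcal N$. By induction, $\mathcal N$ is spanned by the vectors $f_1,\dots,f_k$ of finitely many doubled chains with $k\le k_0$.

Fix one such chain, and put $f(t)=\sum_{i=1}^{2k-1}(jt)^{i-1}f_i$ for $t\in[-1,1]$. Then
$$
G_\theta f(t)=jtE_\theta f(t)-(jt)^{2k-1}E_\theta f_{2k-1}.
$$
Write $S(Y)=S^\circ+h_\Sigma$ with $\Sigma=Y^\circ-Y$. Since $f_1,\dots,f_k\in\mathcal N$, we have $S^\circ[f(t)]=O(t^{2k})$. The displayed identity gives $h_\Sigma[f(t)]=\beta t^{2k-1}+O(t^{2k})$ for some real $\beta$, with a remainder uniform in $Y$.

Adding the values at $t$ and $-t$ cancels the odd term. With $R=(S(Y)+\Delta I)^{1/2}$,
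$$
\|Rf(t)\|^2+\|Rf(-t)\|^2\le C(\Delta+t^{2k}).
$$
Set $\tau=\Delta^{1/(2k)}$. The polynomial $s\mapsto Rf(\tau s)$ has fixed degree and is bounded by $C\tau^k$ on $[-1,1]$, so its coefficients are $O(\tau^k)$. For $i\le k$ this gives
$$
\|Rf_i\|\le C\tau^{k+1-i}\le C\Delta^{1/(2k_0)}.\qquad∎
$$

## IV. Sharp first-order error bounds on the exact slice

### A. Growth of the lifted problem

Let $\mathcal U=\ker U$ and $\mathcal V=\ker V$. By (1), the forms
$$
S_1(X,\gamma)=-\mathcal M(z)|_{\mathcal U},\qquad S_2(Y,\gamma)=-\mathcal M(z)|_{\mathcal V}
$$
depend only on the indicated variables. For fixed $\gamma$, both have the shape (2). The pair $(Ee,Ge)$ is $(a,A^\top a+C_1^\top\zeta)$ for $S_1$ and $(b,Ab+B_1w)$ for $S_2$.

**Definition 9 (Contact order).** If $\mathcal F^\star\neq\varnothing$, let $\kappa$ be the larger of the orders of $S_1(\cdot,J^\star)\succeq0$ and $S_2(\cdot,J^\star)\succeq0$. Otherwise let $\kappa=1$.

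By Lemma 6, $\kappa\le n$. To combine the two inequalities we use the linear algebra behind the projection lemma [16], [17].

**Lemma 10 (Completion).** *Let $U,V$ be linear maps on a real space $\mathcal H$, with kernels $\mathcal U,\mathcal V$. If a symmetric form $B$ satisfies $B|_{\mathcal U}=0$, $B|_{\mathcal V}=0$ and $B(\mathcal U\cap\mathcal V)=0$, then $B[e]=2(Ue)^\top\Theta\,Ve$ for some $\Theta$.*

*Proof.* Split $\mathcal H=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2\oplus\mathcal H_3$, where $\mathcal H_0=\mathcal U\cap\mathcal V$, $\mathcal U=\mathcal H_0\oplus\mathcal H_1$ and $\mathcal V=\mathcal H_0\oplus\mathcal H_2$. Then
$$
B[e]=2B(e_2,e_1)+2B(e_2,e_3)+2B(e_3,e_1)+B(e_3,e_3).
$$
This is bilinear in $(e_2,e_3)$ and $(e_1,e_3)$, which are linear functions of $Ue$ and $Ve$ respectively. ∎

**Proposition 11 (Growth).** *Suppose $\mathcal F^\star\ne\varnothing$, and let $\mathcal Z\subset\mathcal F$ be compact. For each $z\in\mathcal Z$ there is $z^\star\in\mathcal F^\star$ with*
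$$
\|z-z^\star\|\le C(\gamma(z)-J^\star)^{1/(2\kappa)}.
$$

*Proof.* Let $X^\circ,Y^\circ$ be maximal-rank solutions of the two pencil inequalities at level $J^\star$. Let $\mathcal N_1,\mathcal N_2$ be their common kernels, and put $\mathcal N=\mathcal N_1+\mathcal N_2$. We first construct $z^\circ=(X^\circ,Y^\circ,\Theta,J^\star)$ with
$$
\mathcal M(z^\circ)\preceq0,\qquad\ker\mathcal M(z^\circ)=\mathcal N. \tag{3}
$$

Let $B=-\mathcal M(X^\circ,Y^\circ,0,J^\star)$. For $e=(0,0,w,\zeta)\in\mathcal H_0$, the first two components of $\mathcal M(z)e$ are $S_3\,(C_1^\top\zeta,\,B_1w)$. The other components depend on $z$ only through $\gamma$.

Suppose such an $e$ has $B[e]=0$. At a point of $\mathcal F^\star$ we then have $\mathcal Me=0$ and $S_3\succ0$. Hence $C_1^\top\zeta=0$ and $B_1w=0$, and so $Be=0$.

Thus $B$ is positive semidefinite on $\mathcal H_0$, and its null vectors there lie in $\ker B$. We can therefore choose the spaces $\mathcal H_1,\mathcal H_2,\mathcal H_3$ of Lemma 10 to be $B$-orthogonal to $\mathcal H_0$. Put
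$$
B^\circ=\operatorname{diag}(B|_{\mathcal H_0},B|_{\mathcal H_1},B|_{\mathcal H_2},I).
$$
This form is positive semidefinite with kernel $\mathcal N$. Lemma 10 applied to $B-B^\circ$ gives $\Theta$ with $\mathcal M(z^\circ)=-B^\circ$, which proves (3).

Now let $z\in\mathcal Z$, $\Delta=\gamma(z)-J^\star$ and $d=\Delta^{1/(2\kappa)}$. Since $\mathcal Z$ is bounded, we may assume that $\Delta$ is positive and small. We have
$$
0\preceq S_i(\cdot,\gamma(z))\preceq S_i(\cdot,J^\star)+\Delta I .
$$
Proposition 8 gives $-\mathcal M(z)[e]\le Cd^2\|e\|^2$ on each $\mathcal N_i$. As $-\mathcal M(z)$ is bounded and positive semidefinite, it follows that $\|\mathcal M(z)e\|\le Cd\|e\|$ on $\mathcal N$.

So $z$ satisfies, up to $O(d)$, the fixed linear equations $\gamma(z')=J^\star$ and $\mathcal M(z')\mathcal N=0$. These are consistent by (3), so they have a solution $z'$ within $O(d)$ of $z$.

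With $\Pi$ the orthogonal projector onto $\mathcal N^\perp$, we have $\mathcal M(z')\preceq Cd\,\Pi$ and $\mathcal M(z^\circ)\preceq-c\,\Pi$. For $s=Cd/c$, the point $z^\star=(1-s)z'+sz^\circ$ satisfies $\mathcal M(z^\star)\preceq0$ and $\gamma(z^\star)=J^\star$. It lies within $O(d)$ of $z$. By compactness of $\mathcal Z$, it also satisfies $S_3\succ0$ when $d$ is small. ∎

### B. The suboptimality gap

We say that a compact set $\mathcal K\subset\mathcal C$ has *descent order* $k$ if there are $C,t_0>0$ with the following property. For each $K\in\mathcal K$, with $\Delta=J(K)-J^\star$, and each $t\in[0,t_0]$, some $K_t\in\mathcal C$ satisfies
$$
\|K_t-K\|\le Ct\Delta^{1/(2k)},\qquad J(K_t)\le J(K)-t\Delta. \tag{4}
$$

**Lemma 12.** *Every nondegenerate certified set has descent order $\kappa$. If $\mathcal F^\star\ne\varnothing$, then (4) also holds with $t=1$ whenever $\Delta$ is small enough.*

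*Proof.* We use the lifted segment of [7], [1], with a better endpoint. The certificates correspond under $\Psi$ to a compact set of pairs $(\Xi,z)$. On a fixed neighborhood of that set, $\Psi$ has bounded derivative and returns stabilizing controllers.

If $\mathcal F^\star\ne\varnothing$, take $z^\star$ from Proposition 11 and let $K_t$ be the controller in $\Psi(\Xi,z+t(z^\star-z))$. The segment lies in $\mathcal F$. It stays in the neighborhood for $t\le t_0$, and for all $t\le1$ when $\Delta$ is small. The bounded-real lemma gives (4).

If $\mathcal F^\star=\varnothing$, compactness gives $\Delta\ge\Delta_0>0$. Fix $\bar z\in\mathcal F$ with $\gamma(\bar z)\le J^\star+\Delta_0/2$, and use the segment $z+2t(\bar z-z)$. ∎

We can now prove the main result.

**Theorem 13 (Sharp suboptimality gap).** *Let $\mathcal K$ be a nondegenerate certified set, and put*
$$
\alpha=\frac{2\kappa}{2\kappa-1}\ge\frac{2n}{2n-1}.
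$$
*There are $C,r_0>0$ such that for all $K\in\mathcal K$ and $0\le\delta\le r_0$,*
$$
J(K)-J^\star\le C\bigl(\operatorname{dist}(0,\partial_\delta J(K))+\sqrt\delta\bigr)^{\alpha}. \tag{5}
$$
*In particular, $J(K)-J^\star\le C\operatorname{dist}(0,\partial J(K))^{\alpha}$.*

*Proof.* Let $g\in\partial_\delta J(K)$ have minimal norm $\varepsilon$. Write $g$ as a convex combination of subgradients at points within $\delta$ of $K$. Applying Lemma 1 at those points and averaging gives, for $\|K'-K\|\le r_0$,
$$
J(K')\ge J(K)+\langle g,K'-K\rangle-\rho\|K'-K\|^2-2L_0\delta-\rho\delta^2 .
$$
Assume $\Delta>0$, put $d=\Delta^{1/(2\kappa)}$, and take $K'=K_t$ from (4), reducing $t_0$ if necessary. Then
$$
\Delta\le C(\varepsilon d+td^2+\delta/t),\qquad 0<t\le t_0 .
$$
Choose $t=\min\{t_0,\sqrt\delta/d\}$, or let $t\downarrow0$ if $\delta=0$. This yields $\Delta\le C(\varepsilon+\sqrt\delta)d+C\delta$. Hence either $\Delta^{1/\alpha}\le2C(\varepsilon+\sqrt\delta)$ or $\Delta\le2C\delta$. Since $\alpha\le2$ and $\delta\le1$, both cases give (5). ∎

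### C. The generic exponent

**Proposition 14.** *For fixed dimensions, almost every plant has $\kappa=1$. For such a plant, every $(\delta,\varepsilon)$-Goldstein stationary point of a nondegenerate certified set is $O(\varepsilon^2+\delta)$-suboptimal.*

*Proof.* Consider the plants for which $\mathcal F^\star\ne\varnothing$ and $S_2(\cdot,J^\star)\succeq0$ has order above one. They form a semialgebraic set by quantifier elimination, so it suffices to show that this set contains no nonempty open set $\mathcal O$. The argument for $S_1$ follows by transposing the plant.

On $\mathcal V$,
$$
S_2[e]=-2\,l^\top\begin{bmatrix}A&B_1\\C_1&D_{11}\end{bmatrix}m+\gamma(\|w\|^2+\|\zeta\|^2),\qquad l=(Yb,\zeta),\quad m=(b,w). \tag{6}
$$
Feasibility at $\gamma=0$ forces $\ker[C_2\ D_{21}]\subset\ker[C_1\ D_{11}]$. This can hold throughout $\mathcal O$ only if the first kernel is zero, in which case $E=G=0$ and the order is one. So $\mathcal O$ contains a plant with $\gamma_0:=J^\star>0$.

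For this plant, take $Y\succ0$ from a point of $\mathcal F^\star$ and put $S=S_2(Y,\gamma_0)$. By (6), both $l$ and $m$ are injective functions of $e\in\ker S$. By Lemma 6, $\ker S$ contains a chain $e_1\neq0$ of length one. Let $\mathcal N'=\operatorname{span}\{\operatorname{Re}e_1,\operatorname{Im}e_1\}$.

Choose a linear map on $\ker S$ with kernel $\mathcal N'$, and factor it both as $\Lambda_1l$ and as $\Lambda_2m$. Subtract $\tau\Lambda_1^\top\Lambda_2$ from the block matrix in (6). For small $\tau>0$ the plant remains in $\mathcal O$, and $S$ becomes
$$
S+\tau\bigl(\|\Lambda_1l\|^2+\|\Lambda_2m\|^2-\|\Lambda_1l-\Lambda_2m\|^2\bigr)\succeq\tfrac12S+\tau\|\Lambda_2m\|^2 .
$$
The new form has kernel $\mathcal N'$. Also, $e_1$ is still a chain, because $\Lambda_2m$ vanishes on it.

By observability of $(C_2,A)$, every nonzero chain of length one has $(w,\zeta)\ne0$. For the perturbed plant and every $Y'$,
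$$
S_2(Y',\gamma)[e_1]=(\gamma-\gamma_0)(\|w\|^2+\|\zeta\|^2).
$$
So the inequality is infeasible below $\gamma_0$. At $\gamma_0$, its common kernel is spanned by the chains $e_1$ and $\bar e_1$. Above $\gamma_0$, the common kernel lies in $\{w=0,\zeta=0\}$, so it is zero by Lemma 6. The order is thus one at every feasible level, which contradicts the definition of $\mathcal O$. ∎

## V. Optimality of the exponent

We first show that exact certificates persist under perturbation of the controller.

**Lemma 15 (Persistence).** *Suppose $K^0$ has a nondegenerate exact certificate and $\|D_{\rm cl}(K^0)\|<J(K^0)$. Then some closed ball around $K^0$ is a nondegenerate certified set.*

*Proof.* Near $K^0$, a Schur complement turns $N(K,P,J(K))\preceq0$ into
$$
\hat A^\top P+P\hat A+P\hat BP+\hat C\preceq0 .
$$
The coefficients are continuous in $K$, $\hat B\succeq0$, and $(\hat A,\hat B)$ is stabilizable because $A_{\rm cl}$ is Hurwitz.

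We use two classical facts. First, since $\|T\|_\infty\le J(K)$, the corresponding equation has a unique symmetric solution $P_-$ for which $A_-=\hat A+\hat BP_-$ has its spectrum in the closed left half-plane [18, Thm. 13.19]. Second, this extremal solution depends continuously on the coefficients, among stabilizable equations that have a symmetric solution [13, Ch. 11].

For $P=P_-+\Sigma$, the inequality reads
$$
A_-^\top\Sigma+\Sigma A_-+\Sigma\hat B\Sigma\preceq0. \tag{7}
$$
Let $\Sigma^0$ come from the given certificate at $K^0$. Suppose $(A_--j\omega)x\in\ker\Sigma^0$. Evaluating (7) at $x$ gives $\hat B\Sigma^0x=0$, and then $(A_-^\top+j\omega)\Sigma^0x=0$. Stabilizability forces $\Sigma^0x=0$. By induction along Jordan chains, $\Sigma^0$ annihilates the imaginary-axis spectral subspace of $A_-(K^0)$.

By spectral separation, there is a continuous $W(K)$ of full row rank such that $WA_-=A_sW$, $A_s$ is Hurwitz, and $\ker W(K^0)$ is that subspace. At $K^0$ we can therefore write $\Sigma^0=W^\top\Sigma_sW$, where
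$$
A_s^\top\Sigma_s+\Sigma_sA_s+\Sigma_sW\hat BW^\top\Sigma_s\preceq0 .
$$
This inequality is convex, and a small multiple of a Lyapunov matrix for $A_s$ satisfies it strictly. So it has a strict solution $\Sigma_s'$ arbitrarily close to $\Sigma_s$.

For $K$ near $K^0$, the matrix $P(K)=P_-(K)+W(K)^\top\Sigma_s'W(K)$ then gives a continuous family of exact nondegenerate certificates. ∎

**Theorem 16 (Sharpness).** *For every $n\ge1$ there is a plant of order $n$, with scalar $u$ and $y$, and a nondegenerate certified set containing controllers $\hat K_t$, $t\downarrow0$, such that*
$$
\operatorname{dist}(0,\partial J(\hat K_t))\le Ct^{2n-1},\qquad J(\hat K_t)-J^\star\ge ct^{2n}.
$$
*The certificates can be taken with $P_{12}=I$. Hence no exponent above $2n/(2n-1)$ is valid for all plants of order $n$, even on the slices of [1].*

*Proof.* Let $\beta$ be the Butterworth polynomial, which is monic and Hurwitz with $|\beta(j\omega)|^2=1+\omega^{2n}$. By the maximum principle, $|s^i|\le|\beta(s)|$ for $\operatorname{Re}s\ge0$ and $0\le i\le n$. Consider the plant
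$$
\beta(d/dt)\,q=\sqrt2\,w+u,\qquad z_p=(q,u),\qquad y=\tfrac12q+w .
$$
With $x=(q,\dots,q^{(n-1)})$, write it as $\dot x=Ax+B_2(\sqrt2w+u)$ and $y=C_2x+w$. The standing assumptions hold.

*The controllers.* For $0\le t\le\frac12$, let $F_t$ be the coefficient row of the polynomial $f_t=s^n+ts^{n-1}-\beta$. Define $K_t$ by
$$
\dot\xi=A\xi+B_2\bigl(\sqrt2(y-C_2\xi)+u\bigr),\qquad u=F_t\xi .
$$
The error $\tilde x=x-\xi$ is autonomous, with Hurwitz characteristic polynomial $\beta+1/\sqrt2$. The other closed-loop poles are the roots of $p_t=2\beta-s^n-ts^{n-1}$, and $|p_t|\ge\frac12$ on the closed right half-plane. Thus $K_t\in\mathcal C$ and $T=\sqrt2\,(1,f_t)^\top/p_t$. The parallelogram identity for $\beta\pm f_t$ gives
$$
\|T(j\omega;K_t)\|^2=1+\frac{t^2\omega^{2n-2}-\omega^{2n}}{|p_t(j\omega)|^2}\le1+4t^{2n}. \tag{8}
$$

*The optimal set.* Every closed loop satisfies $\beta T_1-T_2=\sqrt2$. Let $T^\circ(\omega)$ be the minimum-norm solution of this equation at $j\omega$. Then
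$$
\|T(j\omega)\|^2=\frac2{2+\omega^{2n}}+\|T(j\omega)-T^\circ(\omega)\|^2 .
$$
Together with (8), this shows that $J^\star=1$ and that $K_0$ is optimal. It also shows that every optimal closed loop satisfies $\|T-T^\circ\|\le|\omega|^n$.

Hence the smooth function $\chi(K)=\partial_s^{n-1}T_1(0;K)$ is constant on the set $\mathcal C^\star$ of optimal controllers. On the other hand,
$$
T_1(s;K_t)-T_1(s;K_0)=\frac{\sqrt2\,ts^{n-1}}{p_0(s)p_t(s)},
$$
so $|\chi(K_t)-\chi(K_0)|\ge ct$. Therefore $\operatorname{dist}(K_t,\mathcal C^\star)\ge2c_0t$ for some $c_0>0$ and all small $t$.

*Nondegeneracy.* The system $v\mapsto(q,q^{(n)})$ with $\beta q=v$ is minimal and inner. Its observability Gramian $P_0\succ0$ satisfies
$$
\tfrac d{dt}x^\top P_0x=v^2-q^2-(v+F_0x)^2 .
$$
Substituting $v=\sqrt2w+u$ gives
$$
\tfrac d{dt}x^\top P_0x+q^2+u^2-w^2=(u-F_0x)^2-(w+\sqrt2F_0x)^2 .
$$
Under $K_0$ we have $u-F_0x=-F_0\tilde x$. Choose $P_1\succ0$ with $\frac d{dt}\tilde x^\top P_1\tilde x\le-(F_0\tilde x)^2$. Then $x^\top P_0x+\tilde x^\top P_1\tilde x$ certifies level one, and its off-diagonal block is $-P_1$. Since $D_{\rm cl}(K_0)=0$, Lemma 15 gives a nondegenerate certified ball around $K_0$.

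*Small residuals.* As in Ekeland's principle, let $\hat K_t$ minimize
$$
J(K)+\frac{2t^{2n-1}}{c_0}\|K-K_t\|
$$
over this ball. By (8), $J(K_t)-1\le2t^{2n}$, so $\|\hat K_t-K_t\|\le c_0t$. For small $t$ the minimizer is interior, and its residual is at most $2t^{2n-1}/c_0$. The second part of Lemma 12 and $\kappa\le n$ give
$$
c_0t\le\operatorname{dist}(\hat K_t,\mathcal C^\star)\le C(J(\hat K_t)-1)^{1/(2n)} .
$$

Finally, apply the change of coordinates $\xi\mapsto P_{12}\xi$ from [1], which makes $P_{12}=I$. It preserves $J$ and changes residuals by bounded factors. The lifted points converge to that of $K_0$, so they eventually lie in one compact convex slice. ∎

## VI. Quadratic bounds at degenerate optima

For some plants $\mathcal F^\star$ is empty, and every compact exact slice stays a positive distance above $J^\star$. To reach the optimum we must then allow $P_{12}$ to be singular, where $\Psi$ is unavailable.

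Consider the program in $v=(X,Y,\gamma)$:
$$
\min\ \gamma\quad\text{subject to}\quad S_1(v)\succeq0,\quad S_2(v)\succeq0,\quad S_3(v)\succeq0. \tag{9}
$$
Its constraints are strictly feasible exactly when $\gamma>J^\star$ [16]. By convexity, its value is $J^\star$.

**Assumption 17.** Program (9) has a unique solution $v^\star$, which is nondegenerate and strictly complementary in the sense of semidefinite programming [19]. Explicitly, with $\mathcal R_i=\ker S_i(v^\star)$:

(a) the map $v\mapsto(S_i(v)|_{\mathcal R_i})_{i=1}^3$ is onto the triples of symmetric forms;

(b) there are $Z_i\succ0$ on $\mathcal R_i$ such that $\gamma-J^\star=\sum_i\langle Z_i,S_i(v)|_{\mathcal R_i}\rangle$ for all $v$.

**Theorem 18 (No rank condition).** *Under Assumption 17, let $\mathcal K$ be any certified set. There is $\eta_0>0$ such that $\{K\in\mathcal K:J(K)\le J^\star+\eta_0\}$ has descent order one. On this set, for $0\le\delta\le r_0$,*
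$$
J(K)-J^\star\le C\bigl(\operatorname{dist}(0,\partial_\delta J(K))^2+\delta\bigr).
$$

*Proof.* The proof of Theorem 13 uses only (4) and Lemma 1. By compactness, it suffices to prove (4) with $k=1$ for exact certificates near an exact optimal one, $(K^\star,P^\star,J^\star)$.

We introduce a squared slack. For $\sigma=(K,P,\gamma,R)$ with $R$ square, put
$$
\Gamma(\sigma)=N(K,P,\gamma)+R^\top R,\qquad \mathcal Y=\Gamma^{-1}(0).
$$
Let $N^\star=N(K^\star,P^\star,J^\star)$, and let $\sigma^\star$ be the point with $R^\star=(-N^\star)^{1/2}$. We show that $\mathcal Y$ is a manifold near $\sigma^\star$, on which $\gamma$ grows quadratically.

On vectors $(x,\xi,w,\zeta)$, with $(p,\pi)=P(x,\xi)$, the part of the form $N$ that depends on $K$ is $2\hat U^\top K\hat V$. Here
$$
\hat U=(B_2^\top p+D_{12}^\top\zeta,\ \pi),\qquad\hat V=(C_2x+D_{21}w,\ \xi).
$$
The maps $\iota_1(a,0,w,\zeta)=(P^{-1}(a,0),w,\zeta)$ and $\iota_2(0,b,w,\zeta)=(b,0,w,\zeta)$ identify $\mathcal U$ with $\ker\hat U$ and $\mathcal V$ with $\ker\hat V$. For $v=((P^{-1})_{11},P_{11},\gamma)$, substitution gives
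$$
\iota_i^\top N\iota_i=-S_i(v),\qquad i=1,2. \tag{10}
$$
Also, $S_3[(a,b)]=P[P^{-1}(a,0)+(b,0)]$. Hence every certificate yields a feasible $v$, and $\sigma^\star$ yields $v^\star$.

Put $\mathcal G=\ker N^\star$. The subspaces $\mathcal G_i=\iota_i\mathcal R_i$, taken at $P^\star$, are the kernels of $\hat U$ and $\hat V$ on $\mathcal G$.

*Step 1: $\mathcal Y$ is a manifold.* Let a dot denote a first-order variation at $\sigma^\star$. The forms $-\dot X$ and $\dot Y$ are the restrictions of $\dot P$ to $\{P^{-1}(a,0)\}$ and $\{(b,0)\}$. They can be prescribed freely as long as they agree on the intersection of these subspaces. That condition is $\dot S_3|_{\mathcal R_3}=0$.

Differentiating (10) gives $\dot N|_{\mathcal G_i}=-\dot S_i|_{\mathcal R_i}$. By (a), variations of $(P,\gamma)$ therefore prescribe $\dot N|_{\mathcal G_1}$ and $\dot N|_{\mathcal G_2}$ independently. In particular, $\mathcal G_1\cap\mathcal G_2=0$.

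By Lemma 10, variations of $K$ supply the rest of $\dot N|_{\mathcal G}$. Variations of $R$ supply every form whose restriction to $\mathcal G$ is zero. Thus $\Gamma$ is a submersion at $\sigma^\star$.

*Step 2: $P$ is close to $P^\star$, up to similarity.* Let $\sigma\in\mathcal Y$ be near $\sigma^\star$, and put $d=\sqrt{\gamma-J^\star}$. By (b), $S_i(v)|_{\mathcal R_i}=O(d^2)$, and so $S_i(v)\mathcal R_i=O(d)$. The linear equations $\gamma=J^\star$, $S_i\mathcal R_i=0$ have only the solution $v^\star$, because any solution near $v^\star$ is optimal for (9). Hence $v=v^\star+O(d)$.

Set $W=P_{12}P_{22}^{-1/2}$, so that $WW^\top=Y-X^{-1}$. Let $\Pi$ be the orthogonal projector onto the range of $W^\star$. For a unit vector $b\in\ker\Pi$ we have $(-(X^\star)^{-1}b,b)\in\mathcal R_3$. Therefore
$$
\|W^\top b\|^2=\min_aS_3(v)[(a,b)]=O(d^2).
$$
It follows that $\Pi W=W+O(d)$ and $\Pi WW^\top\Pi=W^\star W^{\star\top}+O(d)$.

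Since $W^\star W^{\star\top}$ is invertible on the range of $\Pi$, multiplying $\Pi W$ on the left by a matrix $I+O(d)$ makes the second relation exact. So $W=W^\star\Omega+O(d)$ for an orthogonal $\Omega$, which can be chosen to tend to $I$ as $\sigma\to\sigma^\star$.

Change controller coordinates by $\xi\mapsto(P_{22}^\star)^{-1/2}\Omega P_{22}^{1/2}\xi$. This change is near the identity, preserves $\mathcal Y$ and $\gamma$, and distorts distances by a bounded factor. After it, $P=P^\star+O(d)$.

*Step 3: quadratic growth.* Put $\mathcal G_0=\mathcal G_1\oplus\mathcal G_2$. By (10) and Step 2, $R\mathcal G_0=O(d)$, and hence $N\mathcal G_0=O(d)$. Replace $(P,\gamma)$ by $(P^\star,J^\star)$, and project $(K,R)$ onto the affine space
$$
\mathcal L=\{(K,R):N(K,P^\star,J^\star)\mathcal G_0=0,\ R\mathcal G_0=0\},
$$
which contains $(K^\star,R^\star)$. This moves $\sigma$ by $O(d)$ and leaves $\Gamma=O(d)$.

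On $\mathcal L$, the map $\Gamma$ takes values in the forms whose kernel contains $\mathcal G_0$. We claim that its derivative at $(K^\star,R^\star)$ is onto that space. A functional on $\mathcal G$ that vanishes on $\mathcal G_0$ factors through both $\hat U$ and $\hat V$. So the product of any two such functionals is produced on $\mathcal G$ by a rank-one $\dot K$ tangent to $\mathcal L$. These products span the forms on $\mathcal G/\mathcal G_0$. What remains has zero restriction to $\mathcal G$, and is produced by some $\dot R$ with $\dot R\mathcal G_0=0$.

By the submersion theorem, $\Gamma$ has a zero in $\mathcal L$ within $O(d)$. Thus $\sigma$ lies within $C\sqrt{\gamma-J^\star}$ of a minimizer of $\gamma$ on $\mathcal Y$.

*Step 4: descent.* For a $C^2$ function $f$, local quadratic growth away from the set of minimizers implies $\|\nabla f\|^2\ge c(f-\min f)$ locally [20, Props. 2.4 and 2.8]. Apply this to $\gamma$ in a chart of $\mathcal Y$. Smoothness gives the reverse bound, so $c\Delta\le\|\nabla\gamma\|^2\le C\Delta$, where $\Delta=\gamma-J^\star$.

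An exact certificate near the optimal one lifts to $\mathcal Y$ through $R=(-N)^{1/2}$. A gradient step with small step size $s$ moves it by $O(s\sqrt\Delta)$ and lowers $\gamma$ by at least $cs\Delta$. The new controller is stabilizing, and its cost is at most the new $\gamma$. This is (4) with $k=1$. ∎

**Example 19.** The benchmark of [7] is $\dot x=-x+w_1+u$, $z_p=(x,u)$, $y=x+w_2$. For $X,Y,\gamma>0$, Schur complements reduce (9) to
$$
\gamma^2+2\gamma X-X^2\ge1,\qquad\gamma^2+2\gamma Y-Y^2\ge1,\qquad XY\ge1 .
$$
The unique solution is $X=Y=1$, $\gamma=\sqrt3-1$. The three constraint gradients $g_1,g_2,g_3$ there are independent, and
$$
(4\gamma+4)\nabla\gamma=g_1+g_2+(2-2\gamma)g_3 .
$$
So Assumption 17 holds.

Since $XY=1$ forces $P_{12}=0$, no exact slice contains an optimal controller. However, $D_K=-\gamma$, $B_K=C_K=0$, $A_K=-1$ and $P=I$ form an exact optimal certificate. Theorem 18 applies to all exact certificates near it.

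## VII. Convergence rates for proximal policy search

We use the inexact proximal scheme familiar from hidden convex optimization [6]. The general rate in that setting is $\tilde O(\eta^{-3})$, and it improves to $\tilde O(\eta^{-1})$ under hidden strong convexity [21]. Our lifted objective is linear, but (4) gives the faster rate when $k=1$.

Let $\mathcal K$ have descent order $k$, take $r_0,\rho$ from Lemma 1, and fix $0<\eta\le\frac12$. Given $K_i$, compute $K_{i+1}$ by solving
$$
\min_{\|K-K_i\|\le r_0}\ J(K)+\rho\|K-K_i\|^2 \tag{11}
$$
to accuracy $\frac a4\eta^{2-1/k}$, where $a>0$ is a small constant depending on $\mathcal K$. Problem (11) is Lipschitz and strongly convex. The projected subgradient method with weighted averaging solves such a problem to accuracy $\nu$ in $O(1/\nu)$ steps [22, Thm. 3.9].

**Theorem 20 (Convergence rate).** *Suppose the iterates stay in $\mathcal K$ until the gap is at most $\eta$. This gap is then reached after*
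$$
O(\eta^{-1}\log\eta^{-1})\ \text{ if }k=1,\qquad O(\eta^{-3+2/k})\ \text{ if }k>1
$$
*subgradient evaluations.*

*If an optimal controller $K^\star$ has a nondegenerate exact certificate and $\|D_{\rm cl}(K^\star)\|<J^\star$, then the hypothesis holds with $k=\kappa$ for all $K_0$ in a neighborhood of $K^\star$ that does not depend on $\eta$.*

*Proof.* Let $\Delta_i=J(K_i)-J^\star>\eta$. Use (4) with $t=a\Delta_i^{1-1/k}$. For small $a$, this shows that the value of (11) is at most $J(K_i)-\frac a2\Delta_i^{2-1/k}$. Therefore
$$
\Delta_i-\Delta_{i+1}\ge\tfrac a4\Delta_i^{2-1/k}+\rho\|K_{i+1}-K_i\|^2. \tag{12}
$$
If $k=1$, the gap decreases geometrically. If $k>1$, then $\Delta_i^{-(1-1/k)}$ increases by at least a fixed amount at each step, so there are $O(\eta^{-1+1/k})$ steps. Each step costs $O(\eta^{-2+1/k})$ evaluations.

For the last claim, let $\mathcal K$ be the ball from Lemma 15. We use the standard Łojasiewicz length argument. By the arithmetic–geometric mean inequality, the right side of (12) is at least $\sqrt{a\rho}\,\Delta_i^{1-1/(2k)}\|K_{i+1}-K_i\|$. Concavity of $s\mapsto s^{1/(2k)}$ then gives
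$$
\|K_{i+1}-K_i\|\le C\bigl(\Delta_i^{1/(2k)}-\Delta_{i+1}^{1/(2k)}\bigr).
$$
The total distance traveled is at most $C\Delta_0^{1/(2k)}$. By induction, the iterates stay in the ball when $K_0$ is close enough to $K^\star$. ∎

## VIII. Conclusion

On compact exact slices, the worst-case exponent relating stationarity to suboptimality in output-feedback $H_\infty$ policy search is exactly $2n/(2n-1)$. The exponent two holds for almost every plant. Under Assumption 17, it also holds near degenerate optimal certificates.

Our constants are not explicit, and we do not claim convergence from an arbitrary stabilizing controller. We also leave open whether Assumption 17 is generic among plants for which (9) has a solution but $\mathcal F^\star$ is empty, and which exponents occur at degenerate optima when it fails.
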